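# Order Determination and Root-n Inference in Functional Autoregressive Models without Eigenvalue or Smoothness Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to determine the order of a functional autoregressive (FAR) model in a separable Hilbert space. The process is centered, causal and of short memory. Its innovations are i.i.d. and satisfy a fourth-moment condition that covers all Gaussian and all bounded laws. The autoregressive operators need only be bounded, and nothing is assumed about the decay or spacing of covariance eigenvalues.

We introduce a sequence of Tikhonov updates that reads the sample backward in time. When enough lags are fitted, its residuals give partial autocovariance operators that are asymptotically normal at rate $\sqrt n$ in Hilbert–Schmidt norm. This extends Quenouille's theorem and yields a test of the order whose asymptotic level is exact whenever the limit is nondegenerate. The same pass gives root-$n$ Gaussian limits for the innovation covariance and, in suitably weighted norms, for the autoregressive operators. By contrast, partial autocovariances based on monotone spectral regularization have a worst-case error of order at least $n^{-1/3}$, however they are tuned.

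In infinite dimensions the autoregressive order can exceed the Markov order. We prove that the first can be consistently estimated when the innovation covariance is injective, but not in general. The second cannot be consistently estimated even for Gaussian FAR(2) processes with a known innovation law.

## 1 Introduction

Curves recorded one after another are usually dependent, and the functional autoregressive model of Bosq (2000) is the basic description of that dependence. A user of the model must first decide how many lags to include. For scalar and vector series, least squares answers this question. The coefficients and the innovation covariance are asymptotically normal at rate $\sqrt n$ (Mann and Wald, 1943). Beyond the true order, the sample partial autocorrelations are asymptotically independent centered normal variables (Quenouille, 1949).

In a Hilbert space the covariance operator has no bounded inverse, so least squares must be regularized. The resulting theory is mainly about prediction. Mas (2007) proved a central limit theorem for the principal component predictor and showed that the operator estimator has no nondegenerate limit in norm. Niu, Zhao, Chen and Wang (2025) give corresponding results for a Tikhonov-regularized Yule–Walker estimator of the FAR($p$) model, under eigenvalue and smoothness conditions. They take $p$ as known and leave its estimation open. More recently, Zhao (2026) obtained Tikhonov rates under a source condition, and Mas and Roche (2026) obtained minimax prediction rates for FAR(1) under regularity and decay conditions.

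Existing methods for the order begin by reducing the dimension. Kokoszka and Reimherr (2013) test successive orders on principal component scores. Aue, Norinho and Hörmann (2015) use a final prediction error criterion, and Mestre et al. (2021) propose functional partial autocorrelation plots. The specification tests of Cui, Dette and Zhou (2026) use a growing basis expansion with decaying coefficients. However, a projection of an FAR($p$) process is generally not an autoregression of order $p$, so the discarded directions must be shown to be negligible. Retaining many directions creates another problem: least squares with many autocorrelated regressors has a large feedback bias (Mikusheva and Sølvsten, 2024).

We show that, in the worst case, no monotone spectral regularization avoids both errors. We then avoid both by changing the order in which the data are used. There are three contributions, all under the moment and causality assumptions of Section 4.1.

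First, we prove Quenouille's theorem in Hilbert–Schmidt norm for bounded autoregressive operators and arbitrary covariance spectra (Theorem 3). It gives a test of the order with no truncation level to choose and, when the limit is nondegenerate, exact asymptotic level (Corollary 1). To first order, the innovation covariance is estimated as accurately as if the innovations were observed. Residuals from principal component or Tikhonov estimators cannot attain the root-$n$ rate uniformly, even with oracle tuning (Theorem 5).

Second, we determine which notion of order can be learned (Theorems 1 and 2). Let $p$ be the smallest number of lags in a representation with bounded operators. Let $p_*\le p$ be the smallest number needed for optimal linear prediction. A value between $p_*$ and $p$ can always be found. The order $p$ can be estimated consistently if the innovation covariance is injective, and this condition cannot be dropped. No estimator of $p_*$ is consistent over all Gaussian FAR(2) processes.

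Third, we recover asymptotic normality for the operator itself (Theorem 4). One estimator satisfies a central limit theorem for $\sqrt n(\widehat{\boldsymbol\rho}-\boldsymbol\rho)B$ for every weight $B$ in an explicit class. For Gaussian innovations it is efficient, and no regular estimator exists outside that class.

Several ingredients come from earlier work. Jain et al. (2021) showed that running stochastic gradient descent backward removes feedback bias in finite-dimensional autoregressions. Predictable balancing weights appear in Deshpande et al. (2018), iterate averaging in Polyak and Juditsky (1992), and energy inequalities for adaptive filters in Hassibi, Sayed and Kailath (1996). For independent functional data, Lundborg, Shah and Peters (2022) proved a limit theorem for residual covariances under a rate condition on two regressions. They also proved an untestability theorem that is the precedent for Theorem 2(iii). The topological approach to estimability goes back to Le Cam and Schwartz (1960) and Dembo and Peres (1994). The central new step is Lemma 2, which makes the regularization error $o_{\mathbb P}(n^{-1/2})$ without any rate for estimating $\boldsymbol\rho$.

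Section 2 defines the model and its two orders, and Section 3 constructs the estimators. Section 4 states the results and Section 5 concludes. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notations

Let $\mathcal H$ and $\mathcal G$ be real separable Hilbert spaces. We write $\mathcal H^q$ for the $q$-fold product, with $\mathcal H^0=\{0\}$. The operator, Hilbert–Schmidt and nuclear norms are $\|\cdot\|_{\mathcal L}$, $\|\cdot\|_{\mathcal S}$ and $\|\cdot\|_{\mathcal N}$. We put $h\otimes h'=\langle h,\cdot\rangle h'$ and, for a random element $Z$, $\|Z\|_2=(\mathbb E\|Z\|^2)^{1/2}$.

### 2.2 Functional Autoregressive Model in Hilbert Space

We consider a centered stationary process in $\mathcal H$ satisfying
$$
X_t=\rho_1X_{t-1}+\cdots+\rho_pX_{t-p}+\varepsilon_t,\qquad t\in\mathbb Z. \tag{1}
$$
The operators $\rho_j$ are bounded. The $\varepsilon_t$ are i.i.d., centered, square integrable and independent of the past of $X$. Put $\mathcal C_\varepsilon=\mathbb E[\varepsilon_0\otimes\varepsilon_0]$ and $\sigma^2=\mathbb E\|\varepsilon_0\|^2>0$. The *autoregressive order* $p\ge0$ is the smallest integer for which such a representation exists.

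For a fitted order $q\ge 0$, let
$$
U_t=(X_{t-1},\dots,X_{t-q})\in\mathcal H^q,\qquad \mathcal D=\mathbb E[U_t\otimes U_t].
$$
If $q\ge p$, then $X_t=\boldsymbol\rho U_t+\varepsilon_t$ with $\boldsymbol\rho=(\rho_1,\dots,\rho_p,0,\dots,0)$.

For a positive nuclear operator $\Sigma$ on $\mathcal G$, let $\mathbb G(\Sigma)$ be the centered Gaussian Hilbert–Schmidt operator from $\mathcal G$ to $\mathcal H$ with
$$
\mathbb E\big[\langle \mathbb G(\Sigma)g,u\rangle\langle \mathbb G(\Sigma)g',u'\rangle\big]=\langle\Sigma g,g'\rangle\langle\mathcal C_\varepsilon u,u'\rangle .
$$

### 2.3 The Partial Autocovariance Operators

For a square integrable real variable $Z_t$, let $Z_t^\circ$ be its orthogonal projection on the closure in $L^2(\mathbb P)$ of $\{\langle h,U_t\rangle:h\in\mathcal H^q\}$. Hilbert-valued variables are projected coordinatewise. Because of the closure, $Z_t^\circ$ need not be a bounded linear function of $U_t$.

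The *predictive order* $p_*$ is the smallest $q$ for which $X_t^\circ=X_t-\varepsilon_t$. For a Gaussian process, conditional expectations are linear projections, so $p_*$ is the Markov order. Always $p_*\le p$, with equality in finite dimensions.

For $m\ge1$, put $Z_t=(X_{t-q-1},\dots,X_{t-q-m})$ and define
$$
\eta_t=Z_t-Z_t^\circ,\qquad \mathcal C_\eta=\mathbb E[\eta_t\otimes\eta_t],\qquad \Delta_{q,m}=\mathbb E[\eta_t\otimes X_t].
$$
Thus $\Delta_{q,1}$ is the partial autocovariance operator at lag $q+1$.

**Proposition 1.** *We have $\Delta_{q,m}=0$ for all $m$ if and only if $q\ge p_*$.*

## 3 The Backward Tikhonov Estimation

### 3.1 Regularization in Reverse Time

We observe $X_{1-L_n},\dots,X_n$, where $L_n\to\infty$. The first $L_n$ curves serve only as lags, and one may take $L_n=\lceil\log n\rceil$. Define
$$
\widehat{\mathcal D}=\frac1n\sum_{t=1}^nU_t\otimes U_t,\qquad \widehat{\mathcal E}=\frac1n\sum_{t=1}^nU_t\otimes X_t,\qquad V_t=I+c\sum_{s=1}^tU_s\otimes U_s,
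$$
where $c=n^{-1/2}$ and $V_0=I$. Unlabelled sums run over $t=1,\dots,n$.

Start from the Tikhonov estimator $\theta_{n+1}=\widehat{\mathcal E}(\widehat{\mathcal D}+n^{-1/2}I)^{-1}$. For $t=n,n-1,\dots,1$, let $\theta_t$ minimize
$$
\|X_t-\theta U_t\|^2+\|(\theta-\theta_{t+1})V_t^{1/2}\|_{\mathcal S}^2 .
$$
Equivalently,
$$
\theta_t(V_t+U_t\otimes U_t)=\theta_{t+1}V_t+U_t\otimes X_t. \tag{2}
$$

The penalties $V_t$ accumulate forward in time, while the estimates are updated backward. After $X_t$ has entered as a response, every remaining update is a linear map determined by curves that precede $X_t$. This makes the leading error term a martingale.

### 3.2 The Estimators and Order Selectors

Define the residuals, gains and leverages by
$$
r_t=X_t-\theta_tU_t,\qquad a_t=(V_t+U_t\otimes U_t)^{-1}U_t,\qquad \ell_t=\langle a_t,U_t\rangle\in[0,1).
$$
Our estimators are
$$
\widehat\Delta_{q,m}=\frac1n\sum Z_t\otimes r_t,\qquad
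\widehat{\mathcal C}_\varepsilon=\frac{\sum X_t\otimes r_t}{n-\sum\ell_t},\qquad
\widehat{\boldsymbol\rho}=\frac1n\sum\theta_t .
$$

Critical values come from a forward recursion. Set $\Psi_0=0$ and
$$
\Psi_t(V_t+U_t\otimes U_t)=\Psi_{t-1}V_{t-1}+U_t\otimes Z_t,\qquad \widehat\eta_t=Z_t-\Psi_tU_t. \tag{3}
$$
Let $\widehat\varepsilon_t$ be the output of (3) when $Z_t$ is replaced by $X_t$. Let $(\widehat\sigma_i)$ and $(\widehat\tau_j)$ be the eigenvalues of $n^{-1}\sum\widehat\varepsilon_t\otimes\widehat\varepsilon_t$ and $n^{-1}\sum\widehat\eta_t\otimes\widehat\eta_t$.

We use two order selectors, both with threshold $b_n=n^{-1/2}\log n$. The first is
$$
\widehat p=\min\Big\{q\le L_n:\ \sum_{m=1}^{L_n-q}2^{-m}\|\widehat\Delta_{q,m}\|_{\mathcal S}\le b_n\Big\}.
$$
The second also accounts for the size of the operators. For integers $0\le q\le L_n$ and $M\ge0$, put
$$
R_n(q,M)=\inf_{\max_j\|T_j\|_{\mathcal L}\le M}\ \sum_{h=1}^{L_n}2^{-h}\Big\|\frac1n\sum X_{t-h}\otimes\Big(X_t-\sum_{j=1}^qT_jX_{t-j}\Big)\Big\|_{\mathcal S}.
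$$
Let $\widetilde p$ be the first coordinate of a pair minimizing $q+M$ subject to $R_n(q,M)\le b_n$. Ties go to the smaller $q$, and $\widetilde p=0$ if no pair qualifies.

### 3.3 Example in $\mathcal H=L^2([0,1],\mathbb R^d)$

Here $\theta_t$ has a $d\times qd$ matrix kernel $\theta_t(u,v)$, and (2) reads
$$
\theta_t(u,v)=\theta_{t+1}(u,v)+\Big\{X_t(u)-\int_0^1\theta_{t+1}(u,z)U_t(z)\,dz\Big\}a_t(v)^{\mathsf T}.
$$
On a grid, the gains are computed by rank-one updates of $V_t^{-1}$, as in recursive least squares. The theory below concerns fully observed curves.

## 4 Asymptotic Results

### 4.1 Model Assumptions

**Assumption 1.** There is $\kappa<\infty$ such that $\mathbb E[\|\varepsilon_0\|^2\langle\varepsilon_0,h\rangle^2]\le\kappa\,\mathbb E\langle\varepsilon_0,h\rangle^2$ for all $h\in\mathcal H$.

**Assumption 2.** We have $X_t=\sum_{j\ge0}\psi_j\varepsilon_{t-j}$ with $\sum_{j\ge0}(1+j)\|\psi_j\|_{\mathcal L}<\infty$.

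Assumption 1 is familiar from stochastic approximation (Dieuleveut and Bach, 2016). It holds for bounded innovations, and for Gaussian innovations with $\kappa=3\sigma^2$. It also holds whenever the variables $\langle\varepsilon_0,h\rangle$ have uniformly bounded kurtosis. Summing over a basis gives $\mathbb E\|\varepsilon_0\|^4\le\kappa\sigma^2$, and hence $\sigma^2\le\kappa$.

Assumption 2 follows from the usual condition that some power of the companion operator has norm below one. The $\rho_j$ need not be compact or identifiable, and $\mathcal D$ may have repeated or zero eigenvalues.

### 4.2 Consistency

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(i) For all fixed $q$ and $m$, $\|\widehat\Delta_{q,m}-\Delta_{q,m}\|_{\mathcal S}\to0$ in probability. If $q\ge p$, then for every $n$ with $L_n\ge q+m$,*
$$
\mathbb E\|\widehat\Delta_{q,m}\|_{\mathcal S}\le\Big(\|\boldsymbol\rho\|_{\mathcal L}+\sigma+\sigma\sqrt{\operatorname{tr}\mathcal D}\Big)\sqrt{\frac{m\,\mathbb E\|X_0\|^2}{n}} . \tag{4}
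$$

*(ii) $\mathbb P(p_*\le\widehat p\le p)\to1$.*

*(iii) If $\mathcal C_\varepsilon$ is injective, then $\mathbb P(\widetilde p=p)\to1$.*

Neither selector requires a known bound on the order or on the operator norms. The next theorem shows that the gap in (ii) and the condition in (iii) are features of the problem. Estimators and tests in it are arbitrary measurable functions of $X_1,\dots,X_n$. Consistency means convergence in probability for each fixed process, and all processes considered satisfy Assumptions 1 and 2.

**Theorem 2.** *Let $\dim\mathcal H=\infty$.*

*(i) There is an injective covariance operator $\mathcal C$ such that no estimator of $p_*$ is consistent for all Gaussian FAR(2) processes with $\mathcal C_\varepsilon=\mathcal C$ and with $\rho_1,\rho_2$ of rank at most one and norm at most $1/2$.*

*(ii) If $\mathcal C_\varepsilon$ may have a kernel, no estimator of $p$ is consistent for all Gaussian processes with $p\le2$.*

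*(iii) There is a Gaussian process with $p_*=p=2$ such that, for every $n$ and every test, the power against it is at most the supremum of the rejection probabilities over Gaussian processes with $p\le1$.*

By (i), one cannot consistently decide whether a Gaussian functional autoregression is a Markov chain. By (iii), a test of the order that has power against all such alternatives cannot control its level uniformly over the unrestricted null. Inequality (4) does give uniform control once $\|\boldsymbol\rho\|_{\mathcal L}$ and $\mathbb E\|X_0\|^2$ are bounded.

### 4.3 Asymptotic Normality

**Theorem 3.** *Let Assumptions 1 and 2 hold, and fix $q\ge p$ and $m\ge1$. The following statements hold in Hilbert–Schmidt norm.*

*(i)*
$$
\sqrt n\,\widehat\Delta_{q,m}=\frac1{\sqrt n}\sum\eta_t\otimes\varepsilon_t+o_{\mathbb P}(1)\ \xrightarrow{d}\ \mathbb G(\mathcal C_\eta).
$$

*(ii) For fixed $k$, the operators $\sqrt n\,\widehat\Delta_{p,1},\dots,\sqrt n\,\widehat\Delta_{p+k,1}$ converge jointly to independent Gaussian limits.*

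*(iii)*
$$
\sqrt n\,(\widehat{\mathcal C}_\varepsilon-\mathcal C_\varepsilon)=\frac1{\sqrt n}\sum(\varepsilon_t\otimes\varepsilon_t-\mathcal C_\varepsilon)+o_{\mathbb P}(1),
$$
*and this has a centered Gaussian limit.*

These are the expansions that least squares satisfies in a fixed finite dimension. They contain no bias term and no effective dimension. They hold even when the regression of $Z_t$ on $U_t$ is an unbounded operator.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and fix $q$, $m$ and $\alpha\in(0,1)$. Let $\widehat c_\alpha$ be the $(1-\alpha)$ quantile, given the data, of $\sum_{i,j}\widehat\sigma_i\widehat\tau_jN_{ij}^2$, where the $N_{ij}$ are independent standard normal variables. Then*
$$
\mathbb P\big(n\|\widehat\Delta_{q,m}\|_{\mathcal S}^2>\widehat c_\alpha\big)\to
\begin{cases}\alpha,&\text{if }q\ge p\text{ and }\mathcal C_\eta\ne0,\\ 1,&\text{if }\Delta_{q,m}\ne0.\end{cases}
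$$

The condition $\mathcal C_\eta\neq0$ says only that the added lags are not completely determined, linearly, by the fitted ones.

We turn to the autoregressive operator. Call a bounded operator $B:\mathcal G\to\mathcal H^q$ *admissible* if $B=\mathcal D^{1/2}K$ for a Hilbert–Schmidt operator $K$. We always choose $K$ with range in $(\ker\mathcal D)^\perp$.

To define efficiency, let the innovations be Gaussian. For a finite-rank $\Lambda:\mathcal H^q\to\mathcal H$, put $\boldsymbol\rho_{n,\Lambda}=\boldsymbol\rho+n^{-1/2}\mathcal C_\varepsilon\Lambda$. Let $\mathbb P_{n,\Lambda}$ be the law of the sample when $X_t=\boldsymbol\rho_{n,\Lambda}U_t+\varepsilon_t$ for $t\ge1$ and the initial curves keep their law under $\boldsymbol\rho$. An estimator $T_n$ of $\boldsymbol\rho B$ is *regular* if, under every $\mathbb P_{n,\Lambda}$, $\sqrt n(T_n-\boldsymbol\rho_{n,\Lambda}B)$ converges in distribution in operator norm to one and the same tight law.

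**Theorem 4.** *Let Assumptions 1 and 2 hold, and fix $q\ge p$.*

*(i) For every admissible $B$, $\sqrt n(\widehat{\boldsymbol\rho}-\boldsymbol\rho)B\xrightarrow{d}\mathbb G(K^*K)$ in Hilbert–Schmidt norm.*

*(ii) Let the innovations be Gaussian. A regular estimator of $\boldsymbol\rho B$ exists if and only if $B$ is admissible. In that case $\widehat{\boldsymbol\rho}B$ is regular, and the limit of any regular estimator is distributed as $\mathbb G(K^*K)$ plus an independent term.*

**Remark 1.** The weight $B=\mathcal D$ is always admissible. The identity is never admissible in infinite dimensions, in agreement with the negative results of Mas (2007) and Niu et al. (2025). For a concrete example, take $p=q=1$ and Brownian innovations in $L^2[0,1]$. Since $\mathcal D\ge\mathcal C_\varepsilon$, we can write $\mathcal C_\varepsilon^{1/2}=\mathcal D^{1/2}R$ with $R$ a contraction. The eigenvalues of $\mathcal C_\varepsilon$ are of order $j^{-2}$, so the Sobolev weight $B=\mathcal C_\varepsilon^{s/2}$ is admissible for every $s>3/2$.

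### 4.4 Error of Spectral Regularization

Take $q=m=1$. Let $(\widehat\lambda_j,\widehat\nu_j)$ be the eigenpairs of $\widehat{\mathcal D}$ with $\widehat\lambda_1\ge\widehat\lambda_2\ge\dots>0$. For weights $1\ge\gamma_1\ge\gamma_2\ge\dots\ge0$, define
$$
\widehat\rho_\gamma=\widehat{\mathcal E}\sum_j\frac{\gamma_j}{\widehat\lambda_j}\,\widehat\nu_j\otimes\widehat\nu_j,\qquad
\widehat\Delta^\gamma=\frac1n\sum X_{t-2}\otimes(X_t-\widehat\rho_\gamma X_{t-1}).
$$
This family contains principal component truncation and ridge regularization. It also contains the filter $\gamma_j=\mathbf 1\{j\le k_n\}\widehat\lambda_j^2/(\widehat\lambda_j^2+\alpha_n)$ of Niu et al. (2025).

**Theorem 5.** *Let $\dim\mathcal H=\infty$. There are Gaussian FAR(1) processes, one for each $n$, with $\|\rho_1\|_{\mathcal L}\le3/4$ and $\mathbb E\|X_0\|^2\le4$, such that*
$$
\mathbb P\Big(\inf_\gamma\|\widehat\Delta^\gamma\|_{\mathcal L}\ge\tfrac1{40}\,n^{-1/3}\Big)\to1 .
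$$

The infimum is inside the probability, so the weights may depend on both the data and the true model. For the same processes, (4) gives $\mathbb E\|\widehat\Delta_{1,1}\|_{\mathcal S}\le14\,n^{-1/2}$.

## 5 Conclusion

Under Assumptions 1 and 2, the classical root-$n$ theory for partial autocovariances and the innovation covariance holds in every separable Hilbert space, once the regularization is carried out backward in time. The effect of infinite dimension appears elsewhere. It limits the norms in which the operator has a regular estimator, and it separates the autoregressive order from the Markov order.

We have assumed a known mean, independent innovations and fully observed curves, and we report no numerical experiments. The behavior of the test when $p_*\le q<p$ is not determined by our results.

## Appendix A: Two Lemmas

Fix $q$. Given $\varphi_0$ and inputs $x_1,\dots,x_n$ in $\mathcal H^q$, define
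$$
(V_t+U_t\otimes U_t)\varphi_t=V_{t-1}\varphi_{t-1}+x_t,\qquad w_t=\langle\varphi_t,U_t\rangle,\qquad Q_t=\langle\varphi_t,V_t\varphi_t\rangle. \tag{5}
$$
We take $\varphi_0=0$ unless stated otherwise. The solution is linear in the inputs, and $\|\varphi_t\|^2\le Q_t$.

**Lemma 1.** *The following statements hold for every sample path.*

*(i) For any bounded $T:\mathcal H^q\to\mathcal H$,*
$$
\sum(\theta_t-T)x_t=\sum w_t(X_t-TU_t)+\Big\{c\sum U_t\otimes(X_t-TU_t)-T\Big\}\varphi_n .
$$

*(ii) For any $\varphi_0$, with $\delta_t=\varphi_t-\varphi_{t-1}$,*
$$
Q_n+(2+c)\sum w_t^2+\sum\langle\delta_t,V_{t-1}\delta_t\rangle=Q_0+2\sum\langle\varphi_t,x_t\rangle .
$$

*(iii) For any $\varphi_0$, if $x_t=z_tU_t$ with $z_t$ real, then $Q_n+\sum w_t^2+\sum(z_t-w_t)^2\le Q_0+\sum z_t^2$.*

*(iv) $Q_t^{1/2}\le\sum_{s\le t}\|x_s\|$.*

**Proof.** (i) Put $\Theta_t=\theta_t-T$. By (2),
$$
\Theta_t(V_t+U_t\otimes U_t)=\Theta_{t+1}V_t+U_t\otimes(X_t-TU_t).
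$$
Apply this to $\varphi_t$ and use (5):
$$
\Theta_tx_t=\Theta_{t+1}V_t\varphi_t-\Theta_tV_{t-1}\varphi_{t-1}+w_t(X_t-TU_t).
$$
The sum over $t$ telescopes. Since $\theta_{n+1}V_n=c\sum U_t\otimes X_t$, the operator in braces equals $\Theta_{n+1}V_n$.

(ii) Equation (5) says that $V_{t-1}\delta_t=x_t-(1+c)w_tU_t$. Take the inner product with $2\varphi_t$, use
$$
2\langle\varphi_t,V_{t-1}\delta_t\rangle=Q_t-cw_t^2-Q_{t-1}+\langle\delta_t,V_{t-1}\delta_t\rangle ,
$$
and sum over $t$.

(iii) Insert $2z_tw_t=z_t^2+w_t^2-(z_t-w_t)^2$ in (ii).

(iv) Since $V_t\ge V_{t-1}\ge I$, we have $Q_t\le\langle\varphi_t,V_{t-1}\varphi_{t-1}+x_t\rangle\le Q_t^{1/2}(Q_{t-1}^{1/2}+\|x_t\|)$. ∎

Let $\mathcal F_t=\sigma(\varepsilon_s:s\le t)$. Let $\mathcal W$ be the closed linear span in $L^2(\mathbb P)$ of the variables $\langle\varepsilon_s,h\rangle$ with $s\le0$. Each $z_0\in\mathcal W$ is a function of $(\varepsilon_0,\varepsilon_{-1},\dots)$, and $z_t$ denotes the same function of $(\varepsilon_t,\varepsilon_{t-1},\dots)$.

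**Lemma 2.** *Let Assumptions 1 and 2 hold and let $z_0\in\mathcal W$. In (5), take either $x_t=z_tU_t$ or the constant input $x_t=\mathbb E[z_0U_0]$. Then*
$$
\frac1n\,\mathbb E\Big[Q_n+\sum(w_t-z_t^\circ)^2\Big]
$$
*tends to zero. It is also at most $C\,\mathbb Ez_0^2$, where $C$ does not depend on $n$ or $z_0$.*

**Proof.** Both inputs have the form
$$
z_t^\circ U_t+\xi_t,\qquad \xi_t=y_tU_t-\mathbb E[y_0U_0].
$$
Here $y=z-z^\circ$ in the first case and $y=-z^\circ$ in the second. In both cases $y_0\in\mathcal W$ and $\|y_0\|_2\le\|z_0\|_2$. By linearity we may treat the two parts separately.

*Step 1: the input $z_t^\circ U_t$.* By Lemma 1(iii), the linear map
$$
z_0^\circ\mapsto n^{-1/2}\big(V_n^{1/2}\varphi_n,\ (w_t-z_t^\circ)_{t\le n}\big)
$$
is a contraction into $L^2(\mathbb P;\mathcal H^q\times\mathbb R^n)$. It therefore suffices to prove convergence to zero on the dense set of variables $z_0^\circ=\langle h,U_0\rangle$.

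For such a variable, $\varphi_t-h$ solves (5) with initial value $-h$ and input $-cz_t^\circ U_t$. Lemma 1(iii) gives
$$
\|V_n^{1/2}(\varphi_n-h)\|^2+\sum(w_t-z_t^\circ)^2\le\|h\|^2+c^2\sum(z_t^\circ)^2 .
$$
Moreover, $\|V_n^{1/2}h\|^2=\|h\|^2+c\sum(z_t^\circ)^2$. Both right sides have expectation $O(\sqrt n)$, as required.

*Step 2: a decomposition of $\xi_t$.* This step follows Gordin (1969). Fix $y'\in\mathcal W$ and $s\le0$. Write $y'=y^{(1)}+y^{(2)}$, where $y^{(1)}$ is in the closed span of the coordinates of $\varepsilon_s$, and $y^{(2)}$ is centered and independent of $\varepsilon_s$. Assumption 1 extends to $y^{(1)}$ by Fatou's lemma. Since $\sigma^2\le\kappa$,
$$
\|y'\varepsilon_s\|_2^2\le\kappa\|y^{(1)}\|_2^2+\sigma^2\|y^{(2)}\|_2^2\le\kappa\|y'\|_2^2. \tag{6}
$$

By Assumption 2, $U_t=\sum_{j\ge0}A_j\varepsilon_{t-j}$ with $A_0=0$ and $A:=\sum_j(1+j)\|A_j\|_{\mathcal L}<\infty$. For $k\ge0$, put
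$$
y'=\mathbb E[y_k\mid\mathcal F_0]\in\mathcal W,\qquad U'=\sum_{j\ge k}A_j\varepsilon_{k-j}.
$$
The pair $(y_k-y',U_k-U')$ is centered and independent of $\mathcal F_0$. Hence $\mathbb E[\xi_k\mid\mathcal F_0]=y'U'-\mathbb E[y'U']$. By (6), its $L^2$ norm is at most $\sqrt\kappa\,\|y_0\|_2\sum_{j\ge k}\|A_j\|_{\mathcal L}$.

Thus $f_t=\sum_{k\ge0}\mathbb E[\xi_{t+k}\mid\mathcal F_t]$ converges in $L^2$, and
$$
\|f_t\|_2\le\sqrt\kappa\,A\|y_0\|_2,\qquad \xi_t=f_t-\mathbb E[f_{t+1}\mid\mathcal F_t].
$$
Like $U_t$, the variable $f_t$ lies almost surely in $(\ker\mathcal D)^\perp$.

*Step 3: the input $\xi_t$.* The solution $\varphi_t$ is $\mathcal F_t$-measurable, and it is square integrable by Lemma 1(iv). Summation by parts gives
$$
\sum\mathbb E\langle\varphi_t,\xi_t\rangle=\sum\mathbb E\langle\varphi_t,f_t-f_{t+1}\rangle=\sum\mathbb E\langle\delta_t,f_t\rangle-\mathbb E\langle\varphi_n,f_{n+1}\rangle .
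$$
The right side of Lemma 1(ii) is integrable, so each nonnegative term on its left is integrable too. Take expectations there and use
$$
2\langle\delta_t,f_t\rangle\le\langle\delta_t,V_{t-1}\delta_t\rangle+\langle f_t,V_{t-1}^{-1}f_t\rangle,\qquad 2|\langle\varphi_n,f_{n+1}\rangle|\le\tfrac12Q_n+2\|f_{n+1}\|^2 .
$$
We obtain
$$
\mathbb E\Big[\tfrac12Q_n+2\sum w_t^2\Big]\le\sum\mathbb E\langle f_t,V_{t-1}^{-1}f_t\rangle+2\|f_0\|_2^2. \tag{7}
$$
The right side is at most $(n+2)\kappa A^2\|y_0\|_2^2$, which proves the uniform bound.

It remains to show that this right side is $o(n)$. Let $k=\lceil n^{3/4}\rceil$ and $D_k=k^{-1}\sum_{s=1}^kU_{-s}\otimes U_{-s}$. For $t>k$, keep only the last $k$ rank-one terms of $V_{t-1}$. Stationarity then gives
$$
\mathbb E\langle f_t,V_{t-1}^{-1}f_t\rangle\le\mathbb E\|(I+ckD_k)^{-1/2}f_0\|^2 .
$$
For every $h\in\mathcal H^q$,
$$
\|(I+ckD_k)^{-1/2}f_0\|\le\|f_0-D_kh\|+\big(\langle h,D_kh\rangle/(ck)\big)^{1/2}.
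$$
By the ergodic theorem, $D_k\to\mathcal D$ almost surely in Hilbert–Schmidt norm. Also $ck\to\infty$. The upper limit of the left side is therefore at most $\inf_h\|f_0-\mathcal Dh\|=0$.

Dominated convergence shows that the terms of (7) with $t>k$ tend to zero uniformly. The remaining terms contribute $O(k)=o(n)$. ∎

**Consequences for (3).** For a unit vector $g$, the sequence $\varphi_t=\Psi_t^*g$ solves (5) with input $\langle Z_t,g\rangle U_t$. Sum Lemma 1(iii) and Lemma 2 over an orthonormal basis. The uniform bound in Lemma 2 justifies dominated convergence, and we get
$$
\|\Psi_nV_n^{1/2}\|_{\mathcal S}^2+\sum\|\widehat\eta_t\|^2\le\sum\|Z_t\|^2, \tag{8}
$$
$$
\mathbb E\|\Psi_n\|_{\mathcal S}^2+\sum\mathbb E\|\widehat\eta_t-\eta_t\|^2=o(n). \tag{9}
$$
If $q\ge p$, Lemma 1(i) with $T=\boldsymbol\rho$ gives the exact identity
$$
\sum Z_t\otimes r_t=\sum\widehat\eta_t\otimes\varepsilon_t-J_n\Psi_n^*,\qquad J_n=c\sum U_t\otimes\varepsilon_t-\boldsymbol\rho. \tag{10}
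$$
Since $c^2n=1$, orthogonality of martingale differences gives
$$
\big(\mathbb E\|J_n\|_{\mathcal L}^2\big)^{1/2}\le\|\boldsymbol\rho\|_{\mathcal L}+\sigma\sqrt{\operatorname{tr}\mathcal D}. \tag{11}
$$
Relations (8)–(10) also hold with $(Z_t,\widehat\eta_t,\eta_t)$ replaced by $(X_t,\widehat\varepsilon_t,X_t-X_t^\circ)$.

## Appendix B: Proofs on the Order

### B.1 Proof of Proposition 1

Orthogonal projections are self-adjoint, so $\Delta_{q,m}=\mathbb E[Z_t\otimes(X_t-X_t^\circ)]$. If $q\ge p_*$, then $X_t-X_t^\circ=\varepsilon_t$ and this vanishes.

Conversely, suppose it vanishes for all $m$. Then $X_t-X_t^\circ-\varepsilon_t$ is uncorrelated with all past curves. Its coordinates also lie in the closed span of the coordinates of those curves. Hence it is zero, and $q\ge p_*$. ∎

### B.2 Proof of Theorem 1

(i) Lemma 1(i) with $T=0$ gives
$$
\widehat\Delta_{q,m}=\frac1n\sum\widehat\eta_t\otimes X_t-\frac cn\sum(\Psi_nU_t)\otimes X_t .
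$$
The first term converges in probability to $\Delta_{q,m}$, by (9) and the ergodic theorem. By (8), $c\sum\|\Psi_nU_t\|^2\le\sum\|Z_t\|^2$. The Cauchy–Schwarz inequality then shows that the second term is $O_{\mathbb P}(\sqrt c)$.

Now let $q\ge p$. Since $\widehat\eta_t$ is $\mathcal F_{t-1}$-measurable, (8) yields
$$
\mathbb E\Big\|\sum\widehat\eta_t\otimes\varepsilon_t\Big\|_{\mathcal S}^2=\sigma^2\sum\mathbb E\|\widehat\eta_t\|^2\le\sigma^2nm\,\mathbb E\|X_0\|^2 .
$$
Also $\mathbb E\|\Psi_n\|_{\mathcal S}^2\le nm\,\mathbb E\|X_0\|^2$ and $\|J_n\Psi_n^*\|_{\mathcal S}\le\|J_n\|_{\mathcal L}\|\Psi_n\|_{\mathcal S}$. Together with (10) and (11), these bounds prove (4).

(ii) By (4), the sum defining $\widehat p$ has expectation $O(n^{-1/2})=o(b_n)$ at $q=p$. For each $q<p_*$, Proposition 1 and part (i) show that one of its terms converges to a positive constant. Since $b_n\to0$, the claim follows.

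(iii) Define $R(q,M)$ like $R_n(q,M)$, with expectations in place of sample means and the sum over all $h\ge1$. Then
$$
|R_n-R|\le(1+M)\sum_{j=0}^q\sum_{h=1}^{L_n}2^{-h}\Big\|\frac1n\sum X_{t-h}\otimes X_{t-j}-\mathbb E[X_{-h}\otimes X_{-j}]\Big\|_{\mathcal S}+O(2^{-L_n}).
$$
For fixed $(q,M)$ this tends to zero in $L^1$, by the mean ergodic theorem and dominated convergence.

Operator balls are compact in the weak operator topology, and the objective defining $R$ is lower semicontinuous in that topology. The infimum is therefore attained. Arguing as in B.1, $R(q,M)=0$ if and only if
$$
\sum_{j\le q}T_jX_{t-j}=X_t-\varepsilon_t\quad\text{a.s.}
$$
for some operators $T_j$ of norm at most $M$.

This representation is unique. Indeed, suppose a finite sum $\sum_jS_jX_{t-j}$ vanishes, and let $j_0$ be the first index with $S_{j_0}\ne0$. Taking the covariance with $\varepsilon_{t-j_0}$ gives $S_{j_0}\mathcal C_\varepsilon=0$. This is impossible, because $\mathcal C_\varepsilon$ has dense range.

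Hence $R(q,M)=0$ exactly when $q\ge p$ and $M\ge M_0:=\lceil\max_j\|\rho_j\|_{\mathcal L}\rceil$, with $M_0=0$ if $p=0$. Choosing $T_j=\rho_j$ shows that $\mathbb ER_n(p,M_0)=O(n^{-1/2})$. Each of the finitely many other pairs with $q+M\le p+M_0$ has $R(q,M)>0$. Thus $(p,M_0)$ is selected with probability tending to one. ∎

### B.3 Proof of Theorem 2

*Step 1: hiding a series in white noise.* Let $G_1,\dots,G_n$ be independent standard normal vectors in $\mathbb R^N$, with $N>n+2$. Let $u$ be an independent, uniformly distributed unit vector. For $y\in\mathbb R^n$, let $\mu_{N,y}$ be the law of
$$
\big((I-u\otimes u)G_t+y_tu\big)_{t\le n}.
$$
This law is invariant under simultaneous orthogonal transformations of the $n$ vectors. It is therefore obtained from the law of their Gram matrix by a Markov kernel that does not depend on $y$.

The Gram matrix is $W+yy^{\mathsf T}$, where $W$ is an $n\times n$ standard Wishart matrix with $N-1$ degrees of freedom. The density of $W$ is proportional to $(\det W)^{(N-n-2)/2}e^{-\operatorname{tr}W/2}$. Consequently
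$$
d_{\rm TV}(\mu_{N,y},\mu_{N,0})\le\mathbb E\Big(1-(1-y^{\mathsf T}W^{-1}y)_+^{(N-n-2)/2}\,e^{\|y\|^2/2}\Big)_+ .
$$
For fixed $n$, $NW^{-1}\to I$ in probability as $N\to\infty$. The bound thus tends to zero uniformly over bounded $y$. By Markov's inequality,
$$
d_n(N):=\sup\big\{\mathbb E\,d_{\rm TV}(\mu_{N,y},\mu_{N,0}):\ y\text{ random},\ \mathbb E\|y\|^2\le3n\big\}\to0 .
$$

Choose increasing integers $N_j$ such that $d_n(N_j)\le2^{-j}$ for all $n\le j$. Identify $\mathcal H$ with $\bigoplus_{j\ge1}\mathbb R^{N_j}$, and put $s_j=2^{-j^2}N_j^{-1/2}$. Given unit vectors $u_j\in\mathbb R^{N_j}$ and real series $y_{t,j}$ with $\mathbb Ey_{t,j}^2\le3$, define
$$
X_t=\bigoplus_{j\ge1}s_j\big\{(I-u_j\otimes u_j)G_{t,j}+y_{t,j}u_j\big\}. \tag{12}
$$
Here the $G_{t,j}$ are independent standard normal vectors, independent of $y$.

Fix $u_1$, and average the law of $(X_1,\dots,X_n)$ over independent uniform $u_2,u_3,\dots$. Call the result the *averaged law*. Given $y$, the blocks are independent. So replacing $y_{\cdot,j}$ by zero for all $j$ in a set $S$ of indices greater than $n$ changes the averaged law by at most
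$$
\sum_{j\in S}2^{-j} \tag{13}
$$
in total variation.

Below, the $\xi_{t,j}$ are independent standard normal variables, and $\zeta_{t,j}$ is the stationary solution of $\zeta_{t,j}=\frac12\zeta_{t-2,j}+\xi_{t,j}$. It has variance $4/3$, and its values at odd and even times are independent.

Each process constructed below has a two-lag representation with $\rho_1^2=\rho_2\rho_1=0$ and $\|\rho_2\|_{\mathcal L}\le1/2$. Then $\psi_{2k}=\rho_2^k$ and $\psi_{2k+1}=\rho_1\rho_2^k$, so Assumption 2 holds.

*Step 2: proof of (i).* For a binary sequence $\omega=(\omega_j)_{j\ge2}$, take in (12)
$$
y_{t,1}=\zeta_{t,1},\qquad y_{t,j}=\omega_j\zeta_{t-1,1}+\xi_{t,j}\quad(j\ge2).
$$
This is a Gaussian FAR(2) process with
$$
\mathcal C_\varepsilon=\mathcal C:=\bigoplus_js_j^2I,\qquad \rho_1=u_1\otimes\sum_{j\ge2}\omega_j\frac{s_j}{s_1}u_j,\qquad \rho_2=\tfrac12u_1\otimes u_1 .
$$
Both operators have rank at most one and norm at most $1/2$.

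The predictor $X_t-\varepsilon_t$ involves only $\zeta_{t-1,1}$ and $\zeta_{t-2,1}$, and the first is a multiple of a coordinate of $X_{t-1}$. If $\sum_j\omega_j=\infty$, averages of $y_{t-1,j}$ over indices with $\omega_j=1$ converge in $L^2$ to $\zeta_{t-2,1}$. Then $p_*=1$. If $\sum_j\omega_j=k<\infty$, the conditional variance of $\zeta_{t-2,1}$ given $X_{t-1}$ is $(3/4+k)^{-1}>0$. Then $p_*=2$.

Suppose an estimator of $p_*$ is consistent. Let $F_n(\omega)$ be the probability, under the averaged law, that it equals one. If $\omega$ and $\omega'$ agree up to index $J\ge n$, then (13) gives $|F_n(\omega)-F_n(\omega')|\le2^{1-J}$. So $F_n$ is continuous on the Cantor space of binary sequences.

Consistency for each $(u_j)$ and dominated convergence give
$$
F_n(\omega)\to\mathbf 1\Big\{\sum_j\omega_j=\infty\Big\}\quad\text{for every }\omega .
$$
This limit is discontinuous everywhere. By Baire's theorem, a pointwise limit of continuous functions on a complete metric space has a point of continuity. This is a contradiction.

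*Step 3: proof of (ii).* For a binary sequence $(\omega_i)_{i\ge1}$, take
$$
(y_{t,2i-1},y_{t,2i})=\begin{cases}(\zeta_{t,2i-1},\ \zeta_{t-1,2i-1}),&\omega_i=1,\\(\xi_{t,2i-1},\ \xi_{t,2i}),&\omega_i=0.\end{cases}
$$
Then $p\le2$, with the bounded operators
$$
\rho_1=\sum_i\omega_i\frac{s_{2i}}{s_{2i-1}}\,u_{2i-1}\otimes u_{2i},\qquad \rho_2=\frac12\sum_i\omega_i\,u_{2i-1}\otimes u_{2i-1}.
$$
When $\omega_i=1$,
$$
\langle X_t-\varepsilon_t,u_{2i-1}\rangle=\tfrac12\langle X_{t-2},u_{2i-1}\rangle=\frac{s_{2i-1}}{2s_{2i}}\langle X_{t-1},u_{2i}\rangle. \tag{14}
$$
If $\sum_i\omega_i<\infty$, this eliminates the second lag, so $p\le1$.

Conversely, suppose $X_t-\varepsilon_t=TX_{t-1}$ with $T$ bounded. The covariance of $X_{t-1}$ is injective, because the $y_{t-1,j}$ are independent with positive variances. So (14) forces $\|T\|_{\mathcal L}\ge s_{2i-1}/(2s_{2i})$ whenever $\omega_i=1$. These ratios tend to infinity.

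Thus $p=2$ exactly when $\sum_i\omega_i=\infty$. The Baire argument of Step 2 applies to the probability that the estimator equals two.

*Step 4: proof of (iii).* The alternative is the process of Step 2 with $\omega=0$. It has $p_*=p=2$, and its law does not depend on $u_2,u_3,\dots$.

For a single $j>n$, replace $y_{t,j}$ by $\zeta_{t-1,1}$. As in (14), the new process has $p\le1$ for every choice of the unit vectors. By (13), its averaged law is within $2^{1-j}$ of the law of the alternative. Hence the power of any test is at most its supremum over the null plus $2^{1-j}$. Let $j\to\infty$. ∎

## Appendix C: Proofs of Asymptotic Normality

We use the following fact. If $(M_t)$ is a stationary ergodic square integrable martingale difference sequence in a separable Hilbert space, then $n^{-1/2}\sum M_t$ converges to the centered Gaussian law with the covariance of $M_0$. For finitely many coordinates this is the theorem of Billingsley (1961). By orthogonality, the remaining coordinates have small mean square, uniformly in $n$.

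### C.1 Proof of Theorem 3

(i) By (9) and (11), $\mathbb E\|J_n\Psi_n^*\|_{\mathcal S}=o(\sqrt n)$. Since $\widehat\eta_t-\eta_t$ is $\mathcal F_{t-1}$-measurable,
$$
\mathbb E\Big\|\sum(\widehat\eta_t-\eta_t)\otimes\varepsilon_t\Big\|_{\mathcal S}^2=\sigma^2\sum\mathbb E\|\widehat\eta_t-\eta_t\|^2=o(n).
$$
The expansion now follows from (10). The terms $\eta_t\otimes\varepsilon_t$ are stationary ergodic martingale differences. They have the covariance of $\mathbb G(\mathcal C_\eta)$ because $\varepsilon_t$ is independent of $\eta_t$.

(ii) Write $\eta_t^{(q)}$ for $\eta_t$ with fitted order $q$ and $m=1$. For $q<q'$, the coordinates of $\eta_t^{(q)}$ lie in the closed span of the first $q'$ lags. They are therefore uncorrelated with $\eta_t^{(q')}$. The expansions in (i) thus converge jointly to a Gaussian limit with zero cross-covariances.

(iii) Apply (3) with $X_t$ in place of $Z_t$. Then $\Psi_tU_t=\Psi_{t-1}V_{t-1}a_t+\ell_tX_t$, so
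$$
\widehat\varepsilon_t=(1-\ell_t)\varepsilon_t+\beta_t,
$$
where $\ell_t$ and $\beta_t$ are $\mathcal F_{t-1}$-measurable. By (9),
$$
\sum\big(\mathbb E\|\beta_t\|^2+\sigma^2\,\mathbb E\ell_t^2\big)=\sum\mathbb E\|\widehat\varepsilon_t-\varepsilon_t\|^2=o(n). \tag{15}
$$
Put $M_t=\varepsilon_t\otimes\varepsilon_t-\mathcal C_\varepsilon$, which is square integrable by Assumption 1. Identity (10) becomes
$$
\Big(n-\sum\ell_t\Big)(\widehat{\mathcal C}_\varepsilon-\mathcal C_\varepsilon)=\sum M_t-\sum\ell_tM_t+\sum\beta_t\otimes\varepsilon_t-J_n\Psi_n^* .
$$
The second and third terms on the right are martingales with mean square $o(n)$, by (15). The last is $o_{\mathbb P}(\sqrt n)$ as in (i). Finally, (15) gives $n^{-1}\sum\ell_t\to0$ in probability. ∎

### C.2 Proof of Corollary 1

Let $q\ge p$. By Theorem 3, $n\|\widehat\Delta_{q,m}\|_{\mathcal S}^2$ converges in distribution to $\sum_{i,j}\sigma_i\tau_jN_{ij}^2$, where $\sigma_i$ and $\tau_j$ are the eigenvalues of $\mathcal C_\varepsilon$ and $\mathcal C_\eta$. If $\mathcal C_\eta\ne0$, this law has a continuous distribution function that is strictly increasing on $(0,\infty)$.

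Combine (9), the ergodic theorem and the bound
$$
\|x\otimes x-y\otimes y\|_{\mathcal N}\le\|x-y\|(\|x\|+\|y\|).
$$
They show that the empirical covariances of $\widehat\varepsilon_t$ and $\widehat\eta_t$ converge in probability to $\mathcal C_\varepsilon$ and $\mathcal C_\eta$ in nuclear norm. Their ordered eigenvalues therefore converge in $\ell^1$. Hence $\widehat c_\alpha$ converges in probability to the limiting quantile.

For any $q$, Markov's inequality and (8) give $\widehat c_\alpha\le\alpha^{-1}\sum_{i,j}\widehat\sigma_i\widehat\tau_j=O_{\mathbb P}(1)$. If $\Delta_{q,m}\ne0$, the statistic diverges by Theorem 1(i). ∎

### C.3 Proof of Theorem 4

Let $(\lambda_j,\nu_j)$ be the eigenpairs of $\mathcal D$ with $\lambda_j>0$.

(i) For an orthonormal basis $(g_i)$ of $\mathcal G$, put
$$
z_{t,i}=\sum_j\lambda_j^{-1/2}\langle Kg_i,\nu_j\rangle\langle U_t,\nu_j\rangle,\qquad S_t=\sum_iz_{t,i}g_i .
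$$
Both series converge in $L^2$. We have $z_{t,i}^\circ=z_{t,i}$, $\mathbb E[z_{t,i}U_t]=Bg_i$ and $\sum_i\mathbb Ez_{t,i}^2=\|K\|_{\mathcal S}^2$. The covariance of $S_t$ is $K^*K$.

Solve (5) with constant input $Bg_i$, and call the solution $(\varphi_{t,i},w_{t,i})$. Then $w_{t,i}$ is $\mathcal F_{t-1}$-measurable, and Lemma 1(i) gives
$$
n(\widehat{\boldsymbol\rho}-\boldsymbol\rho)Bg_i=\sum_tw_{t,i}\varepsilon_t+J_n\varphi_{n,i}.
$$
By Lemma 2 and dominated convergence,
$$
\sum_i\mathbb E\Big[\|\varphi_{n,i}\|^2+\sum_t(w_{t,i}-z_{t,i})^2\Big]=o(n).
$$
As in C.1, it follows that
$$
\sqrt n(\widehat{\boldsymbol\rho}-\boldsymbol\rho)B=\frac1{\sqrt n}\sum S_t\otimes\varepsilon_t+o_{\mathbb P}(1) \tag{16}
$$
in Hilbert–Schmidt norm. The martingale limit theorem proves (i).

(ii) By the Cameron–Martin formula and the ergodic theorem, under $\mathbb P_{n,0}$,
$$
\log\frac{d\mathbb P_{n,\Lambda}}{d\mathbb P_{n,0}}=\frac1{\sqrt n}\sum\langle\Lambda U_t,\varepsilon_t\rangle-\frac12\|\mathcal C_\varepsilon^{1/2}\Lambda\mathcal D^{1/2}\|_{\mathcal S}^2+o_{\mathbb P}(1).
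$$
The experiment is thus locally asymptotically normal, with local parameter $H=\mathcal C_\varepsilon^{1/2}\Lambda\mathcal D^{1/2}$.

We use the convolution theorem (van der Vaart and Wellner, 1996, Theorem 3.11.2). Suppose a Banach-valued parameter has a continuous linear derivative $\dot\chi$ in such an experiment. Then the limit of every regular estimator is distributed as $G+W$. Here $W$ is independent of $G$, and $G$ is centered Gaussian with $\operatorname{Var}f(G)=\|f\circ\dot\chi\|^2$ for every continuous linear functional $f$.

*Sufficiency.* Let $B$ be admissible. The covariance between the summands of (16) and those of the log-likelihood ratio is
$$
\mathbb E[(S_t\otimes\varepsilon_t)\langle\Lambda U_t,\varepsilon_t\rangle]=\mathcal C_\varepsilon\Lambda B=\sqrt n(\boldsymbol\rho_{n,\Lambda}-\boldsymbol\rho)B .
$$
By Le Cam's third lemma, $\widehat{\boldsymbol\rho}B$ is regular.

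The derivative of the parameter is $\dot\chi(H)=\mathcal C_\varepsilon^{1/2}HK$, which is continuous. The local parameters are dense in the Hilbert–Schmidt operators from $(\ker\mathcal D)^\perp$ to $(\ker\mathcal C_\varepsilon)^\perp$. So the convolution theorem applies with $G=\mathbb G(K^*K)$.

*Necessity.* The argument is in the spirit of van der Vaart (1991). Let $T_n$ be regular with limit $L$. Let $u$ be a unit eigenvector of $\mathcal C_\varepsilon$ with eigenvalue $\sigma_1>0$.

If $h\in\ker\mathcal D$, the choice $\Lambda=h\otimes u$ does not change the law of the sample. The law of $L$ is then invariant under translation by $\sigma_1(B^*h)\otimes u$. This forces $B^*h=0$.

Next restrict $\Lambda$ to the span of $\nu_j\otimes u$, $j\le J$, and apply the convolution theorem to $T_n^*u$. It shows that $L^*u$ is distributed as
$$
G_J=\sigma_1^{1/2}\sum_{j\le J}N_j\lambda_j^{-1/2}B^*\nu_j
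$$
plus an independent term, where the $N_j$ are independent standard normal variables. By Anderson's inequality,
$$
0<\mathbb Ee^{-\|L^*u\|^2/2}\le\mathbb Ee^{-\|G_J\|^2/2}\le\big(1+\mathbb E\|G_J\|^2\big)^{-1/2}.
$$
The left side does not depend on $J$, so $\sum_j\lambda_j^{-1}\|B^*\nu_j\|^2<\infty$.

Hence $K=\sum_j\lambda_j^{-1/2}(B^*\nu_j)\otimes\nu_j$ is Hilbert–Schmidt. Since $B^*$ vanishes on $\ker\mathcal D$, we have $B=\mathcal D^{1/2}K$. ∎

## Appendix D: Proof of Theorem 5

Let $k=\lceil n^{2/3}\rceil$, $d=k+2$ and $b=\sqrt3/(4\sqrt k)$. We work in the span of orthonormal vectors $e_0,\dots,e_d$, with the following coordinates.

- $X_{t,0}$ and $X_{t,1}$ are standard Gaussian white noises.
- $X_{t,2},\dots,X_{t,k+1}$ are Gaussian AR(1) series with coefficient $1/2$ and variance $1/k$.
- These $k+2$ series are independent, and $X_{t,d}=\frac12X_{t-1,d}+bX_{t-1,1}$.

Then $\|\rho_1\|_{\mathcal L}=(1/4+b^2)^{1/2}\le3/4$, and
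$$
\mathcal D=\operatorname{diag}\big(1,\,1,\,1/k,\dots,1/k,\,1/(4k)\big)
$$
has trace at most 4. Put $\Gamma=\sum_j\gamma_j\widehat\nu_j\otimes\widehat\nu_j$. Let $\gamma_*$ be the smallest weight, which belongs to the smallest eigenvalue. All error terms below are uniform in $\gamma$.

*Step 1: the sample covariance.* For $h\ge1$, the $h$th power of $\mathcal D^{-1/2}\rho_1\mathcal D^{1/2}$ has norm $2^{1-h}$. So for any unit vector $v$, the Gaussian vector $(\langle v,\mathcal D^{-1/2}U_t\rangle)_{t\le n}$ has unit variances and a covariance matrix of norm at most 5.

By Bernstein's inequality for weighted chi-square sums, its mean square differs from one by more than $\delta\le1$ with probability at most $2e^{-c_0n\delta^2}$, where $c_0>0$ is absolute. Take a union bound over a $1/4$-net of the sphere of size at most $9^{k+3}$. Since $k=o(n)$,
$$
\|\mathcal D^{-1/2}\widehat{\mathcal D}\mathcal D^{-1/2}-I\|_{\mathcal L}=o_{\mathbb P}(1). \tag{17}
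$$
Thus $(k\widehat{\mathcal D})^{-1}=(k\mathcal D)^{-1}+o_{\mathbb P}(1)$. The largest eigenvalue of $(k\mathcal D)^{-1}$ is 4, with eigenvector $e_d$, and the others are at most 1. The last sample eigenvector therefore converges to $\pm e_d$, and
$$
\langle(I-\Gamma)e_d,e_d\rangle=1-\gamma_*+o_{\mathbb P}(1). \tag{18}
$$

*Step 2: regularization bias.* We have $X_{t,d}=\langle v,U_t\rangle$ exactly, with $v=\frac12e_d+be_1$. Hence $\widehat\rho_\gamma^{\,*}e_d=\Gamma v$. A variance calculation using $\operatorname{tr}\mathcal D\le4$ gives
$$
\Big\|\frac1n\sum X_{t-2,1}U_t-be_d\Big\|=O_{\mathbb P}(n^{-1/2})=o_{\mathbb P}(b).
$$
Together with (18) and $b\to0$, this yields
$$
\langle\widehat\Delta^\gamma e_1,e_d\rangle=\Big\langle(I-\Gamma)v,\ \frac1n\sum X_{t-2,1}U_t\Big\rangle=\frac b2\big(1-\gamma_*+o_{\mathbb P}(1)\big). \tag{19}
$$

*Step 3: feedback bias.* Put $x=n^{-1}\sum X_{t,0}U_t$ and $y=n^{-1}\sum X_{t-2,0}U_t$. Then
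$$
\langle\widehat\Delta^\gamma e_0,e_0\rangle=O_{\mathbb P}(n^{-1/2})-\langle x,\widehat{\mathcal D}^{-1}\Gamma y\rangle .
$$
Coordinates $0$, $1$ and $d$ of $\mathcal D^{-1/2}x$ and $\mathcal D^{-1/2}y$ are $O_{\mathbb P}(n^{-1/2})$. Given the series $X_{\cdot,0}$, the other coordinates form $k$ i.i.d. centered Gaussian pairs. Their covariance matrix, multiplied by $n$, is
$$
\frac1n\sum_{s,t=1}^n2^{-|s-t|}\begin{pmatrix}X_{s,0}\\X_{s-2,0}\end{pmatrix}\begin{pmatrix}X_{t,0}&X_{t-2,0}\end{pmatrix}\ \xrightarrow{\mathbb P}\ \begin{pmatrix}1&1/4\\1/4&1\end{pmatrix}.
$$
By the conditional law of large numbers and (17), each of
$$
\langle x,\widehat{\mathcal D}^{-1}x\rangle,\qquad \langle y,\widehat{\mathcal D}^{-1}y\rangle,\qquad 4\langle x,\widehat{\mathcal D}^{-1}y\rangle
$$
equals $(1+o_{\mathbb P}(1))\,k/n$. The operator $I-\Gamma$ commutes with $\widehat{\mathcal D}$ and has norm $1-\gamma_*$. Since $n^{-1/2}=o(k/n)$, the Cauchy–Schwarz inequality gives
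$$
|\langle\widehat\Delta^\gamma e_0,e_0\rangle|\ge\frac kn\Big(\frac14-(1-\gamma_*)+o_{\mathbb P}(1)\Big). \tag{20}
$$

If $1-\gamma_*\le1/8$, then (20) is at least $(1/8+o_{\mathbb P}(1))\,n^{-1/3}$. Otherwise (19) is at least $(\sqrt3/64+o_{\mathbb P}(1))\,n^{-1/3}$. Both constants exceed $1/40$. ∎
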